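# A dimension barrier for the index density condition in single-index varying-coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel theory for single-index varying-coefficient models is sometimes developed without trimming, by assuming that the density of the index is smooth and bounded away from zero and infinity on its whole range. We ask which covariate distributions have this property. We prove that a bounded random vector in $R^p$ whose index density is continuous and positive on its closed range in every direction exists if and only if $p\le 3$. This follows from a result that needs neither a joint density nor a smooth support. If the indices are regularly varying at their endpoints on an open set of directions, then in a generic direction, in the sense of Baire, the exponent obeys a sharp geometric lower bound and the extreme covariates have a parabolic limit law. Finally, suppose that all index densities are bounded and that the assumption holds with uniform bounds near one direction. Then the support function is twice continuously differentiable there, and for $p=3$ the covariates put an explicit positive mass on a surface.

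**Keywords** Boundary effect · Design density · Regular variation · Single-index varying-coefficient model · Support function

## 1 Introduction

In the single-index varying-coefficient model, a response depends on covariates $X\in R^p$ and $Z\in R^q$ through

$$Y=g^\top(X^\top\beta)Z+\varepsilon, \tag{1}$$

where $g$ is a vector of unknown functions and the unit vector $\beta$ is identified up to sign. Lai et al. (2021) use a penalized local linear fit to classify the components of $g$ as zero, constant or varying. Their selection theorem is uniform over the entire range of the index. It rests on their condition C1: $X$ has compact support and, for $\beta$ near the true value $\beta_0$, the density of $X^\top\beta$ is twice continuously differentiable and bounded away from zero and infinity on that range.

The condition is modelled on Wang and Xia (2009), where the index is an observed scalar and the requirement is mild. With an unknown index, one distribution must serve many directions. Familiar designs, such as the uniform distribution on a ball, have index densities that vanish at the endpoints, and Härdle et al. (1993) and Xue and Wang (2012) accordingly trim the boundary. This leaves a basic question. Is there any design for which the untrimmed condition holds, whatever the direction of the true index?

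The closest result known to us is that of Schwarz (1985): all projections of a random vector can have the same uniform distribution only if $p\le3$. See also Perlman and Wellner (2011). Related rigidity theorems concern constant X-ray transforms (Ilmavirta and Paternain 2019), polynomial section functions (Koldobsky et al. 2017) and equal slab areas (Ghomi et al. 2026). All of these start from an exact formula for the projections, whereas C1 is qualitative.

We show that the threshold $p=3$ persists when uniformity is weakened to continuity and positivity. The main step is a theorem of Cramér–Wold type for bounded vectors: regular variation of the separate indices determines the joint behaviour of $X$ at the extreme of a generic index. The limits are the parabolic power laws of Balkema and Embrechts (2007), who study them under assumptions on the joint distribution. For heavy tails, the passage from projections to the joint law is treated by Basrak et al. (2002) and Boman and Lindskog (2009).

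Section 2 states the results. Section 3 shows by examples that they are sharp, and Sect. 4 discusses their scope. Proofs are in the Appendix.

## 2 Index distributions near their endpoints

Throughout, $p\ge2$ and $X$ is bounded. Let $\mathbf K$ be the convex hull of its support, with support function $H(\xi)=\max_{x\in\mathbf K}\xi^\top x$. The range of the index $X^\top\beta$ is the interval $\mathbf T_\beta=[-H(-\beta),H(\beta)]$. Its density, when there is one, is denoted by $f_\beta$. Put

$$S_\beta=H(\beta)-X^\top\beta,\qquad F_\beta(s)=P(S_\beta<s).$$

Let $\mathbf O$ be a nonempty open subset of the unit sphere. Each result uses only some of the following conditions.

- *A1* For every unit vector $\beta$, the index has a bounded density. The bound may depend on $\beta$.
- *A2* For each $\beta\in\mathbf O$ there is $\alpha(\beta)\in(0,\infty)$ such that $F_\beta(\lambda s)/F_\beta(s)\to\lambda^{\alpha(\beta)}$ as $s\downarrow0$, for all $\lambda>0$.
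- *A3* For each $\beta\in\mathbf O$, $F_\beta(s)/s\to j(\beta)\in(0,\infty)$ as $s\downarrow0$.
- *A4* There are constants $c,C>0$ such that $c\le j(\beta)\le C$ and $|F_\beta(s)-j(\beta)s|\le Cs^2$ for all $\beta\in\mathbf O$ and $s>0$.

Condition A4 implies A3, which implies A2 with $\alpha=1$. If $f_\beta$ is continuous and positive on $\mathbf T_\beta$ for $\beta\in\mathbf O$, as in C1, then A3 holds with $j(\beta)=f_\beta(H(\beta))$. If $f_\beta$, $1/f_\beta$ and $f_\beta'$ are bounded on $\mathbf T_\beta$ uniformly over $\mathbf O$, then A4 holds.

### 2.1 The endpoint exponent and the limit law

Corners and ridges of $\mathbf K$ are described by the linear space

$$E_\beta=\{e\in R^p: H(\beta+te)+H(\beta-te)=2H(\beta)\text{ for some }t>0\},$$

which contains $\beta$. Let $r(\beta)=p-\dim E_\beta$. For a polytope, $r(\beta)=0$ in generic directions. If every boundary point of $\mathbf K$ has only one supporting hyperplane, then $r(\beta)=p-1$ for all $\beta$.

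For $\alpha>r/2$, let $\Pi_{r,\alpha}$ be the probability law on $\{(x,s)\in R^r\times R:\|x\|^2/2<s<1\}$ with density proportional to

$$(s-\|x\|^2/2)^{\alpha-r/2-1}.$$

For $\alpha=r/2$, let it be the law of $(x,\|x\|^2/2)$, where $x$ is uniform on the ball of radius $\sqrt2$.

**Theorem 1** *Under condition A2, there is a dense $G_\delta$ subset $\mathbf O_*$ of $\mathbf O$ such that the following hold for $\beta\in\mathbf O_*$, with $\alpha=\alpha(\beta)$ and $r=r(\beta)$.*

(i) $\alpha\ge r/2$.

(ii) *There are a point $x_\beta\in\mathbf K$ and $r\times p$ matrices $B_t$ such that the conditional law of $(B_t(X-x_\beta),S_\beta/t)$ given $S_\beta<t$ converges weakly to $\Pi_{r,\alpha}$ as $t\downarrow0$.*

**Remark 1** For a smooth, positively curved boundary, the bound $(p-1)/2$ reflects the familiar fact that there are about $t^{-(p-1)/2}$ disjoint caps of depth $t$. That count is unavailable in general, since the second derivative of a strictly convex function can vanish almost everywhere. In Theorem 1 the parabolic shape is a conclusion, obtained from the one-dimensional laws alone.

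The inequality limits how well a coefficient function can be estimated at the end of its domain.

**Corollary 1** *Suppose that A2 holds and that every boundary point of $\mathbf K$ has only one supporting hyperplane. Take $n$ independent observations from (1) with $q=1$, $Z=1$, $N(0,\sigma^2)$ errors independent of $X$, and a known $\beta_0\in\mathbf O_*$. Then, for every $\gamma>4/(p+7)$,*

$$n^{\gamma}\inf_{\hat g}\sup_g E|\hat g-g(H(\beta_0))|\to\infty,$$

*where the supremum is over $g\in C^2(\mathbf T_{\beta_0})$ with $|g''|\le1$.*

For such designs and indices, the usual rate $n^{-2/5}$ is unattainable at the endpoint once $p\ge4$.

### 2.2 The dimension barrier

A corner would allow the exponent $\alpha=1$ in any dimension. However, a corner carrying that much mass makes the density of some other index unbounded. This gives the answer to our question.

**Theorem 2**

(i) *Under conditions A1 and A3, we have $p\le3$.*

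(ii) *There is a bounded random vector in $R^p$ for which $f_\beta$ exists and is continuous and positive on $\mathbf T_\beta$ for every unit vector $\beta$ if and only if $p\le3$.*

So far each density has been required to behave well only on its own range. As printed, C1 uses one set for all $\beta$ near $\beta_0$, which forces these ranges to coincide. On that reading A1 is not needed.

**Corollary 2** *Suppose that $\mathbf T_\beta$ is the same interval for all $\beta\in\mathbf O$, and that each of these $f_\beta$ is continuous and positive on it. Then $p\le3$.*

**Remark 2** If the ranges may differ, a design can be tailored to one prescribed $\beta_0$ in any dimension; see Example 2. For $p\ge4$, Theorem 2 shows that every such design has another index with no bounded density.

### 2.3 Designs in dimensions two and three

In the remaining dimensions, regularity of the index densities forces regularity of the support. Where $H$ is twice differentiable, write $R(\beta)$ for its Hessian at $\beta$ restricted to $\beta^\perp$.

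**Theorem 3** *Suppose that conditions A1 and A4 hold, so that $p\in\{2,3\}$.*

(i) *The function $H$ is twice continuously differentiable near every $\beta\in\mathbf O$, and $R(\beta)$ is positive definite.*

(ii) *If $p=3$, then for every Borel set $U\subset\mathbf O$,*

$$P\{X\in\nabla H(U)\}=\frac1{2\pi}\int_U j(\beta)\sqrt{\det R(\beta)}\,\mathrm d\beta, \tag{2}$$

*where $\mathrm d\beta$ is surface measure. In particular $P(X\in\partial\mathbf K)>0$, and $X$ has no Lebesgue density.*

(iii) *If $p=2$, then $X$ has no square-integrable density.*

## 3 Examples

**Example 1** For $\alpha>(p-1)/2$, give $X$ the density proportional to $(1-\|x\|^2)^{\alpha-(p+1)/2}$ on the unit ball. For $\alpha=(p-1)/2$, let $X$ be uniform on the unit sphere. Every index then has density proportional to $(1-u^2)^{\alpha-1}$ on $[-1,1]$. Placing the same design in a subspace of dimension $r+1$ shows that every pair $(r,\alpha)$ allowed by Theorem 1 occurs.

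The choice $\alpha=1$ is available for $p\le3$ and makes every index uniform. For $p=3$ this is Archimedes' theorem. There $j=1/2$ and $R$ is the identity, so (2) gives total boundary mass one.

**Example 2** Condition A1 cannot be removed from Theorem 2(i). Fix $\beta_0$ and let $X=\eta(\beta_0-\tau W)$, where $\eta$, $\tau$ and $W$ are independent. Here $\eta$ is a symmetric sign, and $W$ is uniform on the ball of radius $1/10$ about $\beta_0$. The density $k$ of $\tau$ is smooth on $[0,\infty)$ and positive exactly on $[0,3/2)$.

If $\beta^\top\beta_0>0.95$, then $\tau\beta^\top W$ has density $E\{k(s/\beta^\top W)/\beta^\top W\}$. This is smooth for $s\ge0$, positive on $[0,1]$ and zero beyond $1.65$. Hence $f_\beta$ is smooth and positive on $\mathbf T_\beta=[-\beta^\top\beta_0,\beta^\top\beta_0]$, for any $p$.

**Example 3** The set $\mathbf O_*$ in Theorem 1 cannot be replaced by $\mathbf O$. For $p\ge4$, mix the uniform distribution on the sphere with the uniform distribution on one radius. In the direction of that radius, $\alpha=1<r/2$. In all other directions, $\alpha=(p-1)/2$.

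## 4 Discussion

A bounded design whose index density is continuous and nonvanishing on its closed range in every direction exists only in dimension at most three. With locally uniform bounds on these densities and their derivatives, a three-dimensional design must moreover charge a surface. These results restrict the designs covered by untrimmed theory. They do not say that the estimator of Lai et al. (2021) fails for other designs. To cover those, one can trim, or allow the index density to vanish, as Gaïffas (2005) does for univariate regression.

We make no claim about index densities that are bounded above and below but have no endpoint limits. We also do not know whether the conclusions of Theorem 1 hold for Lebesgue-almost every direction.

## Appendix: Technical proofs

We use three standard facts.

- *F1* Under A2, $Ee^{-\tau S_\beta}\sim\Gamma(1+\alpha(\beta))F_\beta(1/\tau)$ as $\tau\to\infty$. This is Karamata's theorem (Bingham et al. 1987, Sect. 1.7).
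- *F2* Suppose that the Laplace transforms $\int e^{\zeta^\top z}\nu_i(\mathrm dz)$ of positive measures converge to a finite positive limit on an open convex set. Then the limit is the Laplace transform there of a unique measure $\nu$, and $e^{\zeta^\top z}\nu_i\to e^{\zeta^\top z}\nu$ weakly for each $\zeta$ in the set. This is the continuity theorem for moment generating functions, applied after tilting.
- *F3* Let $D$ be holomorphic with nonnegative imaginary part on the upper half-plane, and let it continue analytically, with real values, across an open interval $\Omega$. Then $D'(z)=b+\int_{R\setminus\Omega}(u-z)^{-2}\mu(\mathrm du)$ on $\Omega$, for some $b\ge0$ and some positive measure $\mu$. This follows from the Nevanlinna representation (Donoghue 1974, Chap. II).

Define

$$M(\xi)=E\exp\{\xi^\top X-H(\xi)\}.$$

This function is positive, continuous, nonincreasing along rays and unchanged by translations of $X$. Call a unit vector $\beta$ *stable*, with exponent $\alpha>0$, if for every $\lambda>0$,

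$$M(\lambda\xi)/M(\xi)\to\lambda^{-\alpha}\quad\text{as }\|\xi\|\to\infty,\ \xi/\|\xi\|\to\beta. \tag{3}$$

**Lemma 1** *Under A2, all $\beta$ in a dense $G_\delta$ subset $\mathbf O_*$ of $\mathbf O$ are stable with exponent $\alpha(\beta)$.*

*Proof* Fix a rational $\lambda>0$ and put $G(\beta,\tau)=M(\lambda\tau\beta)/M(\tau\beta)$. By F1, $G(\beta,\tau)\to\lambda^{-\alpha(\beta)}$. The sets

$$U_{kl}=\{\beta\in\mathbf O:|G(\beta,\tau)-G(\beta,\tau')|\le1/k\text{ for all }\tau,\tau'\ge l\}$$

are closed in $\mathbf O$, and for each $k$ they cover $\mathbf O$. Remove their boundaries, for all integers $k,l\ge1$ and all rational $\lambda$. By Baire's theorem, what remains is a dense $G_\delta$ set $\mathbf O_*$.

If $\beta\in\mathbf O_*$, then for each $k$ it is interior to some $U_{kl}$. For $\beta'$ near $\beta$ and $\tau\ge l$,

$$|G(\beta',\tau)-\lambda^{-\alpha(\beta)}|\le 2/k+|G(\beta',l)-G(\beta,l)|.$$

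This gives (3) for rational $\lambda$, and monotonicity gives it for all $\lambda$. □

Whenever a direction $\beta$ is fixed below, we move the origin to a point $x_\beta\in\mathbf K$ that maximizes $\beta^\top x$. Then

$$\phi(a):=H(\beta+a)\ge0,\qquad\phi(0)=0.$$

The set $E_\beta$ consists of the directions in which one can move both ways from $\beta$ within the convex cone $\{H=0\}$, which shows that it is a linear space. We identify an affine function $L(v)=v^\top x+y$ on $R^d$ with the point $(x,y)$.

**Lemma 2** *Let $\beta$ be stable with exponent $\alpha$, and let $\Omega\subset R^d$ be open and convex. Let $t_i\to0$ be positive, and let $A_i:R^d\to R^p$ be affine maps tending to zero. Suppose that the functions $\psi_i=\phi\circ A_i/t_i$ are eventually uniformly bounded on each compact subset of $\Omega$. Then, along a subsequence, $\psi_i$ converges locally uniformly to a real analytic function $\psi$, and there are a measure $\nu$ and a positive function $J$ with*

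$$\int e^{\rho L(v)}\nu(\mathrm dL)=J(v)\rho^{-\alpha}e^{\rho\psi(v)},\qquad v\in\Omega,\ \rho>0. \tag{4}$$

*Moreover, $L\le\psi$ on $\Omega$ for $\nu$-almost every $L$.*

*Proof* The $\psi_i$ are convex, so a subsequence converges locally uniformly. Put $\xi_i(v)=(\beta+A_iv)/t_i$ and $L_i(v)=\xi_i(v)^\top X$. Then $L_i\le\psi_i$, and by (3),

$$Ee^{\rho L_i(v)}=e^{\rho\psi_i(v)}M(\rho\xi_i(v))=\{1+o(1)\}\rho^{-\alpha}e^{\rho\psi(v)}M(\xi_i(v)). \tag{5}$$

Given $v,v'\in\Omega$, write $v=\theta v'+(1-\theta)v''$ with $v''\in\Omega$ and $0<\theta<1$. Since $\psi_i\ge0$,

$$L_i(v)\le\theta L_i(v')+\psi_i(v''). \tag{6}$$

With (5), this shows that $M(\xi_i(v))/M(\xi_i(v'))$ is bounded. By symmetry it is also bounded away from zero.

Fix $v_0\in\Omega$, and let $\nu_i$ be the law of $L_i$ divided by $M(\xi_i(v_0))$. The Laplace transforms of the $\nu_i$ are convex and pointwise bounded on the open convex cone

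$$\mathbf C=\{(\rho v,\rho):v\in\Omega,\ \rho>0\}.$$

A further subsequence therefore converges on $\mathbf C$, and the limit is positive. Now F2 and (5) give (4).

Taking the ratio of (4) at $\rho=2$ and $\rho=1$ shows that $\psi$ is analytic. Letting $\rho\to\infty$ for a countable dense set of $v$ gives $L\le\psi$ almost everywhere. □

**Lemma 3** *Let $\psi$ satisfy (4).*

(a) *If $\Omega=R^d$, then $\psi$ is a polynomial of degree at most two.*

(b) *If $\Omega=(0,\infty)$ and $0\le\psi(v)\le v^{-2}$, then $\psi=0$.*

*Proof* First let $d=1$. The Laplace transform $\mathcal L$ of $\nu$ is holomorphic on the tube $\mathcal T=\mathbf C+\mathrm iR^2$. On the connected open set where $\mathcal L\ne0$, define

$$\Psi(\zeta)=\alpha+\zeta^\top\nabla\mathcal L(\zeta)/\mathcal L(\zeta).$$

By (4), on $\mathbf C$ we have $\Psi(\rho v,\rho)=\rho\psi(v)$ and

$$\mathcal L(\lambda\zeta)=\lambda^{-\alpha}\mathcal L(\zeta)e^{(\lambda-1)\Psi(\zeta)},\qquad\lambda>0.$$

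The identity theorem extends the last equation to $\{\mathcal L\neq0\}$. Since $|\mathcal L(\lambda\zeta)|\le\mathcal L(\lambda\operatorname{Re}\zeta)$, letting $\lambda\to\infty$ yields

$$\operatorname{Re}\Psi(\zeta)\le\Psi(\operatorname{Re}\zeta). \tag{7}$$

Thus, near a zero of $\mathcal L$ and for a large constant $C$, the function $1/(C-\Psi)$ is bounded and has positive real part. It extends holomorphically by Riemann's extension theorem, and its real part stays positive by the minimum principle. Hence $\Psi$ is holomorphic and satisfies (7) on all of $\mathcal T$.

For complex $z$ with $\operatorname{Re}z\in\Omega$, put $\psi(z)=\Psi(z,1)$. Euler's identity $\zeta^\top\nabla\Psi=\Psi$ extends from $\mathbf C$ to $\mathcal T$. Consequently $\Psi(\rho z,\rho)=\rho\psi(z)$ on the convex set of complex $\rho$ for which $(\rho z,\rho)\in\mathcal T$.

Now fix $v\in\Omega$. For any $z$ in the upper half-plane, take $\rho=\mathrm i/(z-v)$. Then $\operatorname{Re}\rho>0$ and $\operatorname{Re}(\rho z)=v\operatorname{Re}\rho$, so $(\rho z,\rho)\in\mathcal T$. By (7), the holomorphic function

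$$D_v(z)=-\mathrm i\{\Psi(\rho z,\rho)-\rho\psi(v)\}$$

has nonnegative imaginary part. When $\operatorname{Re}z\in\Omega$, it equals $\{\psi(z)-\psi(v)\}/(z-v)$. So F3 applies to $D_v$.

If $\Omega=R$, then $D_v'$ is constant and $\psi$ has degree at most two. For general $d$, restricting the affine functions to a line through the origin preserves (4). Thus the analytic function $\psi$ has no Taylor terms of degree above two, which proves (a).

If $\Omega=(0,\infty)$, F3 shows that $z^2D_v'(z)$ is nonnegative and nondecreasing in $z>0$. As $v\to\infty$, we have $vD_v'(z)\to-\psi'(z)$. Hence $-z^2\psi'(z)$ is nonnegative and nondecreasing. If it were positive somewhere, then $\psi(z)=-\int_z^\infty\psi'\ge c/z$ for large $z$, contrary to assumption. So $\psi$ is constant and therefore zero. □

The choice of a weighted maximum in the next proof follows the rescaling method of Zalcman (1975).

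**Lemma 4** *If $\beta$ is stable, there is a constant $C$ such that $\phi(2a)\le C\phi(a)$ for all sufficiently small $a$.*

*Proof* Otherwise there are $a_i\to0$ with $\phi(2a_i)>i\phi(a_i)$. Let $v_i$ maximize $(3-v)^2\phi(va_i)$ over $[0,3]$, and put $t_i=\phi(v_ia_i)$. Then $v_i<3$ and $0<\phi(2a_i)\le9t_i$. Also $t_i\to0$ and $\phi(a_i)/t_i\to0$. Since $\phi$ is nondecreasing along rays, eventually $v_i\ge1$. We may assume that $v_i\to v_*\in[1,3]$.

Suppose that $v_*<3$. On $(0,3)$ we have $\phi(va_i)/t_i\le9(3-v)^{-2}$. Lemma 2 gives an analytic limit that vanishes on $(0,1]$ and equals one at $v_*$, which is impossible.

Suppose that $v_*=3$, and put

$$\psi_i(w)=\phi\big(\{3-(3-v_i)w\}a_i\big)/t_i.$$

By the choice of $v_i$, $\psi_i(1)=1$ and $\psi_i(w)\le w^{-2}$ for $0<w\le3/(3-v_i)$. Lemma 2 on $(0,\infty)$ gives a limit that contradicts Lemma 3(b). □

**Proof of Theorem 1** By Lemma 1, it suffices to treat a stable $\beta$. For $r=0$ the assertions follow from A2, so let $r\ge1$.

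On $V=E_\beta^\perp$, the convex function $\phi(a)+\phi(-a)$ vanishes only at zero. Hence

$$\Sigma_t=\{a\in V:\phi(a)+\phi(-a)\le t\}$$

are symmetric convex bodies in $V$ that shrink to $\{0\}$ as $t\downarrow0$. Let $\mathbf B$ be the closed unit ball of $R^r$. John's ellipsoid theorem gives linear maps $A_t:R^r\to V$ with $A_t\mathbf B\subset\Sigma_t\subset\sqrt r A_t\mathbf B$.

The functions $\psi_t=\phi\circ A_t/t$ are at most one on $\mathbf B$. By Lemma 4, they are eventually uniformly bounded on every compact set. By Lemmas 2 and 3(a), each subsequential limit $\psi$ has degree at most two. It is nonnegative and vanishes at zero, so it is a quadratic form. Also $\psi\le1$ on $\mathbf B$, and $2\psi(v)\ge1$ when $\|v\|=\sqrt r$.

The forms satisfying these two bounds make up a compact set of positive definite forms. For each $t$, choose one nearest to $\psi_t$ in the supremum norm on $\mathbf B$, and compose $A_t$ with a linear map that turns this form into $\|v\|^2/2$. After this change,

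$$\psi_t(v)\to\psi(v)=\|v\|^2/2\quad\text{locally uniformly on }R^r. \tag{8}$$

Apply Lemma 2 along any sequence $t_i\to0$, with $v_0=0$ in its proof, so that $J(0)=1$. The analogue of (6) holds for $\nu$-almost every $L$. Since $\Omega=R^r$, it holds with any $\theta\in(0,1)$. Inserting it in (4) and letting $\rho\to0$ gives $J(v)\le\theta^{-\alpha}J(v')$. Letting $\theta\to1$ shows that $J\equiv1$. Therefore

$$\int e^{w^\top x+\rho y}\,\mathrm d\nu=\rho^{-\alpha}\exp\{\|w\|^2/(2\rho)\},\qquad w\in R^r,\ \rho>0. \tag{9}$$

Under the probability measure $e^y\nu$, the vector $x$ is standard normal and $-y$ has mean $\alpha$. Taking $v=x$ in $L(v)\le\|v\|^2/2$ gives $-y\ge\|x\|^2/2$. Taking expectations proves (i).

Put $u=-y-\|x\|^2/2$. By uniqueness of Laplace transforms, (9) identifies $\nu$ as a multiple of $u^{\alpha-r/2-1}\mathrm du\,\mathrm dx$ on $u>0$. If $\alpha=r/2$, it is instead a multiple of $\delta_0(\mathrm du)\,\mathrm dx$. The limit does not depend on the sequence.

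The measures $\nu_i$ are multiples of the laws of $(A_{t_i}^\top X/t_i,-S_\beta/t_i)$, and $e^y\nu_i\to e^y\nu$ weakly. The function $e^{-y}I(y>-1)$ is bounded and $\nu$-almost everywhere continuous. This proves (ii), with $B_t=A_t^\top/t$. □

**Proof of Corollary 1** Choose $\gamma'\in(4/(p+7),\gamma)$ and put $s=n^{-\gamma'/2}$. Compare $g=0$ with $g(u)=(u-H(\beta_0)+s)_+^3/(6s)$. Both belong to the class, and they differ by $s^2/6$ at the endpoint. The Kullback–Leibler divergence between the two sample laws is at most

$$Cns^4F_{\beta_0}(s)=n^{1-\gamma'\{4+\alpha(\beta_0)\}/2+o(1)}.$$

This tends to zero because $\alpha(\beta_0)\ge(p-1)/2$. Le Cam's two-point bound gives a minimax risk of at least $cs^2=cn^{-\gamma'}$. □

**Lemma 5** *Under A1 and A3, $r(\beta)=p-1$ for every $\beta\in\mathbf O$.*

*Proof* Otherwise there is a nonzero $e\perp\beta$ with $H(\beta+ve)=0$ for $|v|\le1$. Take $e$ so small that all these directions lie in $\mathbf O$. The vector $(e^\top X,\beta^\top X)$ lies in the cone $\{(x,y):y\le-|x|\}$.

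Let $\nu_t$ be $t^{-1}$ times the law of $(e^\top X,\beta^\top X)/t$. By A3 and F1, for $|v|<1$ and $\rho>0$,

$$\int e^{\rho(vx+y)}\mathrm d\nu_t=t^{-1}M(\rho(\beta+ve)/t)\to c(v)/\rho$$

with $0<c(v)<\infty$. By F2, $\nu_t$ converges vaguely to a measure $\nu$ on the cone with this transform. It has no atom at zero, since the transform vanishes as $\rho\to\infty$. By uniqueness, $\nu(\lambda U)=\lambda\nu(U)$ for Borel sets $U$ and $\lambda>0$. In the coordinates $u=-y$ and $\omega=x/u$, it follows that $\nu=\mathrm du\,\mu(\mathrm d\omega)$ for a finite nonzero measure $\mu$ on $[-1,1]$.

Bisect $[-1,1]$ repeatedly, always keeping a closed half of larger mass. The limit point $\omega_0$ satisfies $\mu\{|\omega-\omega_0|\le\delta\}\ge c\delta$ for $0<\delta\le1$. Since $x+\omega_0y=u(\omega-\omega_0)$,

$$\nu\{|x+\omega_0y|<1\}=\int|\omega-\omega_0|^{-1}\mu(\mathrm d\omega)=\infty.$$

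The set on the left is open, so its measure is at most

$$\liminf_{t\downarrow0}t^{-1}P\{|(e+\omega_0\beta)^\top X|<t\}.$$

This is finite by A1, a contradiction. □

**Proof of Theorem 2** At any $\beta\in\mathbf O_*$, Theorem 1 and Lemma 5 give $1\ge(p-1)/2$. This proves (i). The property in (ii) implies A1 and A3, and Example 1 provides the designs for $p\le3$. □

**Proof of Corollary 2** Replacing $X$ by $-X$ if necessary, we may assume that the common right endpoint is some $c>0$. Then $H(\xi)=c\|\xi\|$ on the cone over $\mathbf O$, so $r(\beta)=p-1$ there. Since A3 holds, Theorem 1 gives $p\le3$. □

**Proof of Theorem 3** Part (i) uses repeated quadratic approximation in the manner of Caffarelli (1990). By A4, uniformly in $\beta\in\mathbf O$,

$$M(\tau\beta)=\tau\int_0^\infty e^{-\tau s}F_\beta(s)\,\mathrm ds=j(\beta)/\tau+O(\tau^{-2}). \tag{10}$$

So every $\beta\in\mathbf O$ is stable with exponent one. Writing $\Lambda(\xi)=\log Ee^{\xi^\top X}$, we also have, for large $\xi$ in the cone over $\mathbf O$,

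$$H(\xi)=\Lambda(2\xi)-\Lambda(\xi)+\log2+O(1/\|\xi\|). \tag{11}$$

Fix $\beta\in\mathbf O$. By Lemma 5, $V=\beta^\perp$, which we identify with $R^{p-1}$. Let $\mathbf U\subset V$ be a ball about zero such that the direction of $\beta+a$ lies in $\mathbf O$ for $a\in\mathbf U$. For an invertible matrix $A$, call $(a,A,t)$ *$\delta$-good* if $a+A\mathbf B\subset\mathbf U$ and some affine function $\ell$ satisfies

$$\big|\phi(a+Av)/t-\ell(v)-\|v\|^2/2\big|\le\delta,\qquad v\in\mathbf B.$$

We claim that there are constants $C_0,\delta_0$ with the following property. If $(a,A,t)$ is $\delta$-good and $\delta,t\le\delta_0$, then

$$(a,\ t^{1/3}AQ^{-1/2},\ t^{5/3})\text{ is }C_0t^{1/3}\text{-good} \tag{12}$$

for a symmetric matrix $Q$ with $\|Q-I\|\le C_0(\delta+t)^{1/3}\le1/2$.

To see this, put $\xi(v)=(\beta+a+Av)/t$ and

$$\Theta_k(v)=\Lambda(k\xi(v))-k\ell(v)-\log t,\qquad k=1,2.$$

By goodness and (10), $|\Theta_k|\le C$ on $\mathbf B$. Each $e^{\Theta_k}$ is the Laplace transform of a positive measure. Its derivatives up to order three on $\mathbf B/2$ are therefore bounded by a constant times its maximum on $\mathbf B$. As $e^{\Theta_k}$ is also bounded away from zero, $\Theta=\Theta_2-\Theta_1+\log2$ has uniformly bounded third derivatives on $\mathbf B/2$.

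By (11), $\phi(a+Av)/t-\ell(v)=\Theta(v)+O(t)$. Second differences with step $(\delta+t)^{1/3}$ show that $Q=\nabla^2\Theta(0)$ satisfies the stated bound. Taylor's formula then gives, for $v\in\mathbf B$ and an affine $\tilde\ell$,

$$\phi(a+t^{1/3}AQ^{-1/2}v)/t=\tilde\ell(v)+t^{2/3}\|v\|^2/2+O(t).$$

Dividing by $t^{2/3}$ proves (12).

By (8), we can choose $t_0$ with $\max(t_0,C_0t_0^{1/3})\le\delta_0$ such that $(a,A_{t_0},t_0)$ is $\delta_0$-good for all $a\in A_{t_0}\mathbf B$. Iterating (12) gives $\delta_k$-good triples $(a,\sqrt{t_k}N_k(a),t_k)$, where

$$t_{k+1}=t_k^{5/3},\qquad\delta_{k+1}=C_0t_k^{1/3},\qquad N_{k+1}=N_kQ_k^{-1/2}.$$

The series $\sum_k\|Q_k-I\|$ converges uniformly in $a$. So $N_k(a)$ converges uniformly to an invertible matrix $N(a)$, and the inverses are uniformly bounded.

Take $s_k=c\sqrt{t_k}$ with $c$ small and fixed. For each unit vector $e\in V$, goodness gives

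$$\frac{\phi(a+s_ke)+\phi(a-s_ke)-2\phi(a)}{s_k^2}=\|N_k(a)^{-1}e\|^2+O(\delta_k)\to\|N(a)^{-1}e\|^2$$

uniformly in $a$. The left side is continuous in $a$ and converges, as a distribution, to $\partial_e^2\phi$. Thus every $\partial_e^2\phi$ is continuous and positive near zero. Homogeneity of $H$ now gives (i).

Let $w\ge0$ be continuous with compact support in $\mathbf O$. For $x\in\mathbf K$, put

$$I_s(x)=\int w(\beta)\sqrt{\det R(\beta)}\,I\{H(\beta)-\beta^\top x<s\}\,\mathrm d\beta.$$

By Fubini's theorem and A4,

$$s^{-1}EI_s(X)\to\int w(\beta)j(\beta)\sqrt{\det R(\beta)}\,\mathrm d\beta. \tag{13}$$

Cover the support of $w$ by finitely many charts $a\mapsto\beta+a$, defined on balls on which $H$ is uniformly convex. In each chart $H(\xi)-\xi^\top x$ is nonnegative and uniformly convex, so its sublevel set at height $Cs$ has diameter $O(\sqrt s)$. Hence

$$I_s(x)\le Cs^{(p-1)/2}\quad\text{for all }x\in\mathbf K. \tag{14}$$

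Let $p=3$. The function $\xi\mapsto H(\xi)-\xi^\top x$ vanishes at $\beta\in\mathbf O$ exactly when $x=\nabla H(\beta)$. In that case it has no other zero on the sphere: its zero set is a convex cone, $R(\beta)$ is positive definite, and $-\beta$ is excluded because $X^\top\beta$ is nondegenerate. Its sublevel set at height $s$ then has area $\{2\pi+o(1)\}s/\sqrt{\det R(\beta)}$.

It follows that $I_s(x)/s\to2\pi w(\beta)$ if $x=\nabla H(\beta)$ with $\beta\in\mathbf O$, and $I_s(x)/s\to0$ for all other $x\in\mathbf K$. Dominated convergence and (13) prove (2).

Let $p=2$. Since $I_s(x)=0$ unless $x$ is within distance $s$ of $\partial\mathbf K$, (13) and (14) show that this boundary layer has probability at least $c\sqrt s$ for small $s$. Its area is $O(s)$. If $X$ had a square-integrable density, the Cauchy–Schwarz inequality would make the probability $o(\sqrt s)$. This proves (iii). □

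## References

Balkema, G., Embrechts, P. (2007). *High risk scenarios and extremes: A geometric approach*. Zürich: European Mathematical Society.

Basrak, B., Davis, R. A., Mikosch, T. (2002). A characterization of multivariate regular variation. *Annals of Applied Probability*, *12*, 908–920.

Bingham, N. H., Goldie, C. M., Teugels, J. L. (1987). *Regular variation*. Cambridge: Cambridge University Press.

Boman, J., Lindskog, F. (2009). Support theorems for the Radon transform and Cramér–Wold theorems. *Journal of Theoretical Probability*, *22*, 683–710.

Caffarelli, L. A. (1990). Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Annals of Mathematics*, *131*, 135–150.

Donoghue, W. F. (1974). *Monotone matrix functions and analytic continuation*. Berlin: Springer.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, *14*, 1–27.

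Ghomi, M., Howard, R., Lai, M. (2026). A converse to the Archimedes sphere theorem. arXiv:2610.06261.

Härdle, W., Hall, P., Ichimura, H. (1993). Optimal smoothing in single-index models. *Annals of Statistics*, *21*, 157–178.

Ilmavirta, J., Paternain, G. P. (2019). Functions of constant geodesic X-ray transform. *Inverse Problems*, *35*, 065002.

Koldobsky, A., Merkurjev, A., Yaskin, V. (2017). On polynomially integrable convex bodies. *Advances in Mathematics*, *320*, 876–886.

Lai, P., Wang, F., Zhu, T., Zhang, Q. (2021). Model identification and selection for single-index varying-coefficient models. *Annals of the Institute of Statistical Mathematics*, *73*, 457–480.

Perlman, M. D., Wellner, J. A. (2011). Squaring the circle and cubing the sphere: Circular and spherical copulas. *Symmetry*, *3*, 574–599.

Schwarz, G. (1985). Multivariate distributions with uniformly distributed projections. *Annals of Probability*, *13*, 1371–1372.

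Wang, H., Xia, Y. (2009). Shrinkage estimation of the varying coefficient model. *Journal of the American Statistical Association*, *104*, 747–757.

Xue, L., Wang, Q. (2012). Empirical likelihood for single-index varying-coefficient models. *Bernoulli*, *18*, 836–856.

Zalcman, L. (1975). A heuristic principle in complex function theory. *American Mathematical Monthly*, *82*, 813–817.
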